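# How High Is the Variance Floor? Exact Exponents for Gaussian-Kernel Data Piling at the Critical Spike

Claude

*Autonomous unpublished manuscript*

## Abstract

When $r$ directions carry within-class variance of the order of the dimension $p$, the test variance of normalized Gaussian-kernel scores built from a fixed training sample is known to have a positive floor. We determine the height of this floor, including the leading constant of its logarithm. We assume Gaussian spiked data with isotropic residuals, class means orthogonal to the spike, a fixed bandwidth $\tau$, and $n\to\infty$ observations per class with $n=p^{o(1)}$. For distinct class means, the smallest class-distance-normalized variance (CDNV) in the empirical kernel span is

$$\Big(1+\frac{\tau}{\theta_1}\Big)^{-(1+o_P(1))d_*},\qquad d_*=\min\Big\{(r!\,n)^{1/r},\ \frac{\log p}{\log(\log p/\log n)}\Big\},$$

where $p\theta_1$ is the largest spike variance. The floor thus falls at a stretched-exponential rate in $n$ until it meets a second obstruction, caused by residual noise. No subpolynomial sample size gives a CDNV that is polynomially small in $p$. In the same setting, kernel maximal data piling has CDNV $1/n$ up to logarithmic factors, far above the floor.

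## 1 Introduction

A few-shot classifier is often a simple map fitted to frozen high-dimensional features. It predicts well if the scores of unseen observations form tight, separated clusters. Such clustering was documented on the training data of deep networks by Papyan et al. (2020). Galanti et al. (2022) related it to few-shot error through the CDNV, the ratio of within-class variance to squared distance between class centers.

Data piling describes this geometry in the high-dimension, low-sample-size (HDLSS) regime. The maximal data piling direction sends each training class to one point (Ahn & Marron, 2010). Other linear directions can pile test data, even at the *critical spike*, where some within-class variances are of order $p$ (Chang et al., 2021; Kim et al., 2022). Nakayama (2026) studies support vector machines under a spiked HDLSS model.

The closest work to ours is Anonymous (2026), which introduces kernel maximal data piling (KMDP). Its Theorem 2 shows that the Gaussian kernel behaves differently from the linear one. At the critical spike, the least test variance of a unit-norm function in the empirical span converges in distribution to a positive random variable $\Lambda_k$. This motivates a correction that projects the spike out of the features.

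That theorem leaves three questions open. Its proof rests on linear independence and gives no size for $\Lambda_k$. It does not identify the best attainable CDNV, which is the quantity used in the accompanying experiments. It also does not say whether the dispersion of KMDP is forced by the floor.

We answer these questions for the Gaussian model used in those experiments, allowing the sample size to diverge at any subpolynomial rate (Section 2). We prove matching lower and upper exponents for the variance floor and for the optimal CDNV (Section 3). We then show that well-separated piles cost polynomial dispersion, and we find the rate of KMDP (Section 4). The lower bounds cover coefficients chosen with full knowledge of the population. The matching constructions of Section 3 use the latent spike coordinates, so they describe what the span contains and are not fitting procedures.

The proofs draw on several earlier ideas. The reduction of a noisy kernel matrix to a latent one follows El Karoui (2010) and Anonymous (2026). Gaussian translates behave like polynomials in the flat limit, where the nodes are fixed and the bandwidth diverges (Barthelmé & Usevich, 2021). Here the bandwidth is fixed and the number of nodes diverges. Rates of the form $\exp(-cn^{1/r})$ occur in upper bounds on kernel eigenvalues (Belkin, 2018). They also occur in Gaussian-kernel quadrature at scaled Gauss–Hermite nodes, where the bounds of Karvonen et al. (2021) have unequal constants. A $\log/\log\log$ limit on the number of usable moments is familiar from Gaussian mixture estimation (Wu & Yang, 2020). To obtain exact constants, we show that random nodes admit sufficiently stable polynomial sampling and interpolation just below and just above the critical degree $(r!n)^{1/r}$.

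## 2 Test dispersion in the Gaussian span

We observe $n$ training vectors from each of $K\ge2$ classes. The pooled sample is $(X_i,y_i)_{i=1}^N$ with $N=Kn$, and $X_{k,0}$ is an independent test vector from class $k$.

**Assumption 1 (Gaussian critical spike).** The observations are

$$X_{k,i}=\sqrt p\,b_k+\sqrt p\,U\xi_{k,i}+\sigma_k\varepsilon_{k,i},\qquad \xi_{k,i}\sim N(0,\Theta),\quad \varepsilon_{k,i}\sim N(0,I_p),$$

with all $\xi_{k,i}$ and $\varepsilon_{k,i}$ independent, $U^\top U=I_r$ and $U^\top b_k=0$. The quantities $K$, $r\geq 1$, $\Theta\succ0$, $\sigma_k>0$ and $\|b_k-b_l\|$ are fixed. One of the following holds:

- **(M)** The $b_k$ are distinct. We then put $n_\circ=n$.
- **(V)** The $b_k$ are equal and the $\sigma_k$ are distinct. We then put $n_\circ=N$.

**Assumption 2 (Subpolynomial sample size).** As $p\to\infty$, we have $n\to\infty$ and $\log n/\log p\to0$.

Cases (M) and (V) contain the mean-difference and variance-difference models simulated by Anonymous (2026). The growth of $n$ may be arbitrarily slow. Let $\theta_1$ be the largest eigenvalue of $\Theta$.

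Fix $\tau>0$ and let $k_\tau(x,z)=\exp\{-\|x-z\|^2/(2p\tau)\}$. Write $\kappa(x)_i=k_\tau(x,X_i)$ and $G_{ij}=k_\tau(X_i,X_j)$. The empirical span $\mathcal S_X$ consists of the functions $f_\alpha=\alpha^\top\kappa$. The squared norm of $f_\alpha$ in the reproducing kernel Hilbert space (RKHS) is $\alpha^\top G\alpha$. With $\mathcal F$ generated by the training variables, the *variance floor* is

$$\lambda^\star_{k,p}=\min_{\alpha^\top G\alpha=1}\operatorname{Var}\{f_\alpha(X_{k,0})\mid\mathcal F\}.$$

Its distributional limit as $p\to\infty$ with $n$ fixed is $\Lambda_k$.

Let $g$ be a map with finitely many coordinates in $\mathcal S_X$, and let $m_k$ and $C_k$ be the conditional mean and covariance of $g(X_{k,0})$. The worst-pair CDNV and its optimal value are

$$\mathcal V(g)=\max_{k<l}\frac{\operatorname{tr}C_k+\operatorname{tr}C_l}{2\|m_k-m_l\|^2},\qquad \mathcal V^\star=\inf_g\mathcal V(g),$$

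with $\mathcal V(g)=\infty$ if two centers coincide. The infimum imposes neither normalization nor training piling.

## 3 The height of the floor

### 3.1 The variance floor

Our first result gives the size of the obstruction found by Anonymous (2026).

**Theorem 1 (Exponent of the variance floor).** *Under Assumptions 1 and 2, for every class $k$,*

$$\log\frac1{\lambda^\star_{k,p}}=(1+o_P(1))\min\Big\{\frac{(r!N)^{1/r}\log N}{r},\ \log p\Big\}.$$

*Under Assumption 1, as $n\to\infty$, we also have $\log(1/\Lambda_k)=(1+o_P(1))\,r^{-1}(r!N)^{1/r}\log N$.*

The leading term does not involve the bandwidth or the spike variances. It is attained by combinations of kernel functions that almost cancel. Such combinations need not separate the classes, so we turn to the CDNV.

### 3.2 The floor relative to class separation

**Theorem 2 (Exponent of the optimal CDNV).** *Under Assumptions 1 and 2,*

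$$\log\frac1{\mathcal V^\star}=(1+o_P(1))\,\log\Big(1+\frac\tau{\theta_1}\Big)\min\Big\{(r!\,n_\circ)^{1/r},\ \frac{\log p}{\log(\log p/\log n)}\Big\}.$$

*This exponent is attained by a single function in $\mathcal S_X$.*

The minimum is a polynomial degree. A piling score must be nearly constant along the spike, and we show that this amounts to reproducing the moments of a Gaussian law by weights on the training points. Each matched degree reduces the variance by roughly the factor $\theta_1/(\theta_1+\tau)$. There are enough weights to reach degree $(r!n_\circ)^{1/r}$. However, the spike coordinates of the training points lie within radius $O(\sqrt{\log n})$. Reaching degree $d$ therefore takes weights of squared norm about $(d/\log n)^d$, and residual noise dominates once this exceeds $p$.

**Corollary 1 (Saturation in the sample size).** *Under Assumptions 1 and 2, $\mathcal V^\star=p^{-o_P(1)}$. If also $r!\,n_\circ\ge(\log p/\log\log p)^r$ and $\log\log n=o(\log\log p)$, then*

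$$\log\frac1{\mathcal V^\star}=(1+o_P(1))\log\Big(1+\frac\tau{\theta_1}\Big)\frac{\log p}{\log\log p}.$$

*If the features are first projected by $I-UU^\top$, the kernel span of one observation per class contains a score with CDNV $O_P(1/p)$.*

Additional labels thus leave the leading exponent unchanged over a long range of sample sizes. No subpolynomial number of them can replace exact removal of the spike.

## 4 Pile distance and the rate of KMDP

Let $E_{ik}=\mathbf 1\{y_i=k\}$, and let the columns of $T\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $\mathbf 1_K^\perp$. By Lemma 1 of Anonymous (2026), when $G\succ0$ the KMDP map is

$$g_{\rm KMDP}=(Q^\top GQ)^{-1/2}Q^\top\kappa,\qquad\text{where}\quad GQ+\mathbf 1_Nh^\top=ET,\quad \mathbf 1_N^\top Q=0. \tag{1}$$

Write $\delta(g)=\max_{k,l}\|m_k-m_l\|$ for the largest distance between test centers.

**Theorem 3 (Cost of separated piles).** *Suppose Assumptions 1 and 2 hold in case (M), and fix $A>0$. There is a constant $C$ such that the following hold with probability tending to one.*

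*(a) Every map $g$ with at most $K-1$ unit-norm coordinates in $\mathcal S_X$ and $\delta(g)\ge n^{-A}$ satisfies*

$$\mathcal V(g)\ge\frac{\delta(g)^2}{n\log^7n}.$$

*(b) The test centers of KMDP are at least $\log^{-C}n$ apart, and*

$$\frac1{n\log^Cn}\le\mathcal V(g_{\rm KMDP})\le\frac{\log^Cn}{n}.$$

By Theorem 2, $\mathcal V^\star$ is smaller than every power of $1/n$, so the floor does not account for the dispersion of KMDP. Part (a) does: up to logarithmic factors, KMDP is as concentrated as its pile distance allows. Part (a) also shows that a unit-norm score attaining Theorem 2 has piles closer than every power of $1/n$.

## 5 Conclusion

For Gaussian critical spikes and subpolynomial samples, two quantities govern the obstruction to Gaussian-kernel test piling. One is the polynomial degree that the sample can resolve, and the other is the degree at which residual noise takes over. The smaller determines the exact exponent of the optimal CDNV. Our results are asymptotic in $n$. They do not cover non-Gaussian factors, sample sizes polynomial in $p$, or bandwidths that vary with $p$ or $n$.

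## A Technical details

The constants $c,C>0$ depend only on fixed parameters and may change between occurrences. We write w.h.p. for "with probability tending to one". After rotating $U$, take $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$. Let $\nu=N(0,\Theta)$, with $L^2$ norm $\|\cdot\|_\nu$. The factor of $X_i$ is $\xi_i$. We work on the event $\max_i\|\xi_i\|^2\le C\log n$, which holds w.h.p. Assumption 2 gives $N^C/p\to0$ for every $C$.

### A.1 Reduction to the spike coordinates

Define

$$\varphi_i(u)=e^{-\|u-\xi_i\|^2/(2\tau)},\qquad B_{kl}=e^{-(\|b_k-b_l\|^2+\sigma_k^2+\sigma_l^2)/(2\tau)},$$

$$G^0_{ij}=B_{y_iy_j}\varphi_i(\xi_j)+(1-B_{y_iy_i})\mathbf 1\{i=j\}.$$

The matrix $B$ is a diagonal rescaling of a Gaussian Gram matrix. Hence $B\succeq0$, and $B\succ0$ in case (M). For $\alpha\in\mathbb R^N$, put

$$H_l=\sum_{y_i=l}\alpha_i\varphi_i,\qquad F_k=\sum_lB_{kl}H_l.$$

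Let $m_k$ and $v_k$ be the conditional mean and variance of $f_\alpha(X_{k,0})$.

**Lemma 1.** *We have $\|G-G^0\|_{\rm op}=o_P(1)$. W.h.p., the eigenvalues of $G$ and $G^0$ lie in $[c,N]$, and for all $\alpha$, all $k$ and all real $t$,*

$$\mathbb E[\{f_\alpha(X_{k,0})-F_k(\xi_{k,0})\}^2\mid\mathcal F]\le N^2\|\alpha\|^2/p, \tag{2}$$

$$\|F_k-m_k\|_\nu^2+\|\alpha\|^2/p\le N^Cv_k, \tag{3}$$

$$v_k+(m_k-t)^2\le2\|F_k-t\|_\nu^2+2N^2\|\alpha\|^2/p. \tag{4}$$

*Proof.* Take distinct observations $X,X'$ from classes $k,l$. Put $w=b_k-b_l+U(\xi-\xi')$ and $s^2=\sigma_k^2+\sigma_l^2$. Given the factors, $\|X-X'\|^2/p$ has mean $\|w\|^2+s^2$ and variance $(4s^2\|w\|^2+2s^4)/p$. Since $e^{-t/(2\tau)}$ is Lipschitz on $[0,\infty)$,

$$\mathbb E\{k_\tau(X,X')-B_{kl}e^{-\|\xi-\xi'\|^2/(2\tau)}\}^2\le C/p.$$

Summing over the training sample and applying the Markov and Cauchy–Schwarz inequalities gives (2), which implies (4). Likewise $\mathbb E\|G-G^0\|_F^2\le CN^2/p\to0$. The Schur product theorem gives $G^0\succeq\min_k(1-B_{kk})I$, and both matrices have trace $N$. This proves the eigenvalue bounds.

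For (3), let $\Pi$ project onto the orthogonal complement of the columns of $U$ and all the $b_k$. The kernel factorizes over this subspace and its complement. Completing the square gives

$$\mathbb E[\kappa(X_{k,0})_i\,\Pi\varepsilon_{k,0}\mid\mathcal F]=\frac{\sigma_k\bar\kappa_i}{p\tau+\sigma_k^2}\,\Pi X_i,\qquad \bar\kappa_i=\mathbb E[\kappa(X_{k,0})_i\mid\mathcal F].$$

Jensen's inequality gives $\int\varphi_i\,d\nu\ge N^{-C}$, so $\bar\kappa_i\ge N^{-C}$ by (2). Next, $\Pi X_i=\sigma_{y_i}\Pi\varepsilon_i$. The Gram matrix of the vectors $\Pi\varepsilon_i/\sqrt p$ has expected squared Frobenius distance $O(N^2/p)$ from $I_N$. The coordinates of $\varepsilon_{k,0}$ are centered and orthonormal, so Bessel's inequality yields, w.h.p. for all $\alpha$,

$$v_k\ge\frac{\sigma_k^2}{(p\tau+\sigma_k^2)^2}\Big\|\sum_i\alpha_i\bar\kappa_i\Pi X_i\Big\|^2\ge N^{-C}\frac{\|\alpha\|^2}p.$$

Finally, (2) gives $\|F_k-m_k\|_\nu\le\sqrt{v_k}+N\|\alpha\|/\sqrt p$, and (3) follows. ∎

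### A.2 Polynomials at random points

In this subsection $z,z_1,z_2,\dots$ are i.i.d. in $\mathbb R^r$. Their law is fixed, and is either uniform on $[-1,1]^r$ or a nondegenerate centered Gaussian with independent coordinates. We use multi-index notation. The norm $\|P\|_1$ is the sum of the absolute coefficients of a polynomial $P$, and is submultiplicative.

We begin with an elementary form of polynomial anticoncentration (cf. Carbery & Wright, 2001).

**Lemma 2.** *There is a constant $C_0\geq 1$ such that $\mathbb E|P(z)|^{-1/(2d)}\le C_0$ whenever $d\ge1$, $\deg P\le d$, and some coefficient of $P$ is $\pm1$.*

*Proof.* Let $x$ be one coordinate of $z$. Since $\max(1,|\rho|)\le1+|x|+|x-\rho|$,

$$\sup_{\rho\in\mathbb C}\mathbb E\Big(\frac{\max(1,|\rho|)}{|x-\rho|}\Big)^{1/2}\le C.$$

Any coefficient $\gamma$ of a univariate polynomial $P=\gamma_0\prod_j(x-\rho_j)$ of degree at most $d$ satisfies $|\gamma|\le2^d|\gamma_0|\prod_j\max(1,|\rho_j|)$. Hölder's inequality with $d$ factors, some possibly equal to one, gives

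$$\mathbb E|P(x)|^{-1/(2d)}\le C|\gamma|^{-1/(2d)}.$$

In $r$ variables, suppose the coefficient of $z^a$ is $\pm1$. Condition on all coordinates but the first, and take for $\gamma$ the coefficient of the $a_1$th power of that coordinate. This is a polynomial in the other coordinates with a coefficient $\pm1$. Repeating the step $r$ times proves the lemma. ∎

We use a variant of the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001). Given a matrix and $\Gamma\ge1$, assign to each square submatrix of order $j$ the *value* $\Gamma^j|\det|$. The empty submatrix has value one. A nonempty submatrix of largest value is invertible. Comparing it with its cofactors shows that *all entries of its inverse are at most $\Gamma$ in modulus*.

Also, by Hadamard's inequality, every minor of $(z_i^a)_{i\in S,\,|a|\le d}$ has modulus at most

$$\prod_{i\in S}(1+\|z_i\|_1)^d. \tag{5}$$

**Lemma 3 (Prescribing moments).** *Fix $\epsilon>0$, let $d\to\infty$, and suppose $s\ge(1+\epsilon)\binom{d+r}r$. W.h.p., for every array $(t_a)_{|a|\le d}$ there is $\omega\in\mathbb R^s$ with*

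$$\sum_i\omega_iz_i^a=t_a\quad(|a|\le d),\qquad\|\omega\|\le e^{Cd}\max_a|t_a|.$$

*Proof.* Put $J=\binom{d+r}r$, $s_0=\lceil(1+\epsilon)J\rceil$ and $\Gamma=e^{A_0d}$, with the constant $A_0$ chosen below. Let $W_j$ be the largest value of a submatrix of $(z_i^a)_{i\le j,\,|a|\le d}$, and select a maximizer by a fixed rule. If the maximizer has order $J$ for some $j\le s_0$, its inverse gives $\|\omega\|\le J^{3/2}\Gamma\max_a|t_a|$, as required.

If the maximizer at step $j$ has smaller order, border it with row $j+1$ and an unused column. The determinant is multiplied by $P_j(z_{j+1})$, where $P_j$ depends only on $z_1,\dots,z_j$ and has a coefficient $\pm1$. Thus

$$W_{j+1}\ge\Gamma|P_j(z_{j+1})|\,W_j.$$

Put $P_j=1$ at steps where the order is $J$. By Lemma 2, successive conditioning and Markov's inequality,

$$\prod_{j=0}^{s_0-1}|P_j(z_{j+1})|\ge(2C_0)^{-2ds_0}$$

with probability at least $1-2^{-s_0}$. By (5) and the law of large numbers, $W_{s_0}\le\Gamma^Je^{Cds_0}$ w.h.p. If order $J$ is never reached, these bounds give $A_0(s_0-J)\le Cs_0$, with $C$ independent of $A_0$. This is false for $A_0>C(1+\epsilon)/\epsilon$. ∎

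**Lemma 4 (Interpolation near the critical degree).** *Let the law be Gaussian, fix $\epsilon>0$, and put $D=(r!s)^{1/r}$. W.h.p. as $s\to\infty$, there are polynomials $P_1,\dots,P_s$ with*

$$P_i(z_j)=\mathbf 1\{i=j\},\qquad\deg P_i\le(1+\epsilon)D,\qquad\log\|P_i\|_1\le CD\log\log s.$$

*Proof.* **Step 1: a determinant bound for all subsets.** For $1\le j\le s$, put $d(j)=\lfloor(r!j)^{1/r}\rfloor\geq 1$. There are at least $j$ monomials of degree at most $d(j)$, because $\binom{d+r}r\ge(d+1)^r/r!$.

For $S\subset\{1,\dots,s\}$ of size $j$, let $V_S$ be the square matrix evaluating the first $j$ monomials, in a fixed graded order, at the points indexed by $S$. Each ratio of consecutive leading principal minors is a polynomial in the newest point, with coefficient one on the newest monomial. Lemma 2 and successive conditioning give

$$\mathbb E|\det V_S|^{-1/(2d(j))}\le C_0^j.$$

Apply Markov's inequality at level $C_0^j(es/j)^{2j}$. There are at most $(es/j)^j$ sets of size $j$, and $\sum_{j\le s}(j/(es))^j\to0$ by dominated convergence. Hence, w.h.p., simultaneously for all nonempty $S$,

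$$|\det V_S|\ge e^{-j\ell(j)},\qquad \ell(j)=d(j)\{C\log(es/j)+\log\log s\},\quad j=|S|.$$

W.h.p. we also have $1+\|z_i\|_1\le\log s$ for all $i$, and all pairwise distances are at least $s^{-3}$. By (5), every minor of $V_S$ then has modulus at most $e^{j\ell(j)}$.

**Step 2: a partition into stable blocks.** Fix $\eta\in(0,1)$ with $(1-\eta^{1/r})^{-1}<1+\epsilon/2$. Given $S$ of size $j$, choose a submatrix of $V_S$ of largest value for $\Gamma=e^{2\ell(j)/\eta}$. If its order is $j'$, comparison with $V_S$ gives $\Gamma^{j-j'}\le e^{2j\ell(j)}$. Thus $j-j'\le\eta j$. The inverse of the submatrix supplies Lagrange polynomials for the $j'$ selected points, of degree at most $d(j)$ and norm at most $s\Gamma$.

Start with all $s$ points, remove the selected block, and repeat. This is legitimate because Step 1 covers every subset. We obtain $O(\log s)$ blocks, the $t$th being selected from $j_t\le\eta^{t-1}s$ remaining points. Since $d(j)\le D(j/s)^{1/r}$ and $d(j)\log(es/j)\le CD(j/s)^{1/(2r)}$,

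$$\sum_td(j_t)\le(1+\epsilon/2)D,\qquad\sum_t\ell(j_t)\le CD\log\log s. \tag{6}$$

**Step 3: joining the blocks.** Let $L_l$ be the Lagrange polynomials of block $t$, and let $z_i$ lie outside that block. The polynomial $1-\sum_lL_l$ and the polynomials $L_l$ sum to one. One of them therefore has modulus at least $1/s$ at $z_i$. If it is $1-\sum_lL_l$, keep it. If it is $L_l$, replace it by

$$L_l(z)\,\frac{\langle z-z_l,\,z_i-z_l\rangle}{\|z_i-z_l\|^2}.$$

In either case the result vanishes on block $t$. Divide it by its value at $z_i$. It then has degree at most $d(j_t)+1$ and norm at most $s^Ce^{2\ell(j_t)/\eta}$.

Let $P_i$ be the product of these polynomials over the blocks not containing $z_i$, times the Lagrange polynomial of $z_i$ in its own block. The claimed bounds follow from (6) and $\log^2s=o(D)$. ∎

### A.3 Approximating a constant

Let $I$ index either one class or the whole training sample. Put $s=|I|$, $D=(r!s)^{1/r}$ and $H_\alpha=\sum_{i\in I}\alpha_i\varphi_i$. Define

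$$\mathcal E_I=\min_\alpha\Big\{\|1-H_\alpha\|_\nu^2+\frac{\|\alpha\|^2}p\Big\},\qquad d_*=\min\Big\{D,\frac{\log p}{\log(\log p/\log n)}\Big\},\qquad q=\frac{\theta_1}{\theta_1+\tau}.$$

Here we also allow $p=\infty$, meaning that the penalty is absent and $d_*=D$.

**Proposition 1.** *Under Assumption 2, or as $n\to\infty$ with $p=\infty$,*

$$\text{(a)}\quad\min_{\|\alpha\|=1}\|H_\alpha\|_\nu^2=e^{-(1+o_P(1))D\log D},\qquad\qquad\text{(b)}\quad\mathcal E_I=q^{(1+o_P(1))d_*}.$$

*Proof.* **Scales.** Put $\Phi(d)=d\log(d/\log n)$ and $L=\min\{D\log D,\log p\}$. Both entries in the definition of $d_*$ grow faster than $\log n$. Substituting them into $\Phi$ gives $(1+o(1))D\log D$ and $(1+o(1))\log p$, respectively. Since $\Phi$ is increasing in this range, for every fixed $\gamma>0$,

$$\log n=o(d_*),\qquad d_*=o(L),\qquad\Phi(d)\sim\gamma L\quad\text{when }d\sim\gamma d_*. \tag{7}$$

**A moment identity.** Let $\Theta'=(\Theta^{-1}+2I_r/\tau)^{-1}$, and write $u=\Theta'^{1/2}x$ with $x\sim N(0,I_r)$. For a fixed $c_0>0$,

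$$\|F\|_\nu^2=c_0\,\mathbb E\{F(u)e^{\|u\|^2/(2\tau)}\}^2.$$

Put $\zeta_i=\Theta'^{1/2}\xi_i/\tau$ and $w_i=\exp\{\|\zeta_i\|^2/2-\|\xi_i\|^2/(2\tau)\}$, so that $N^{-C}\le w_i\le1$. The Hermite generating function $\sum_a\mathrm{He}_a(x)t^a/a!=e^{t^\top x-\|t\|^2/2}$ gives

$$\mathbb E[\varphi_i(u)e^{\|u\|^2/(2\tau)}\mathrm{He}_a(x)]=w_i\zeta_i^a,\qquad M_a:=\mathbb E[e^{\|u\|^2/(2\tau)}\mathrm{He}_a(x)]=c_1\mathbb EY^a.$$

Here $c_1>0$ is fixed and $Y$ has independent $N(0,\theta_j/(\theta_j+\tau))$ coordinates. Set $\omega_i=w_i\alpha_i$ and $S_a=\sum_{i\in I}\omega_i\zeta_i^a$. Parseval's identity yields

$$\|H_\alpha\|_\nu^2=c_0\sum_a\frac{S_a^2}{a!},\qquad\|1-H_\alpha\|_\nu^2=c_0\sum_a\frac{(M_a-S_a)^2}{a!}. \tag{8}$$

For even $d$, we have $((d-1)!!)^2/d!=2^{-d}\binom d{d/2}\in[1/(d+1),1]$. Therefore

$$\frac{M_a^2}{a!}\le c_1^2q^{|a|}\quad\text{for all }a,\qquad\frac{M_{(d,0,\dots,0)}^2}{d!}\ge\frac{c_1^2q^d}{d+1}\quad\text{for even }d. \tag{9}$$

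If $d/\log n\to\infty$, then Cauchy–Schwarz and $\|\zeta_i\|^2\le C\log n$ give

$$\sum_{|a|\ge d}\frac{S_a^2}{a!}\le N\|\omega\|^2\sum_{j\ge d}\frac{(C\log n)^j}{j!}\le\|\omega\|^2e^{-(1-o(1))\Phi(d)}. \tag{10}$$

Below, $\epsilon\in(0,1/4)$ is fixed and arbitrary.

**Part (a).** There are fewer than $s$ monomials of degree at most $(1-\epsilon)D$ when $n$ is large. Some nonzero $\omega$ therefore has $S_a=0$ for all of them. Equations (8) and (10) give $\|H_\alpha\|_\nu^2\le\|\alpha\|^2e^{-(1-\epsilon-o(1))D\log D}$.

Conversely, apply Lemma 4 to the $\zeta_i$ and put $d=\lfloor(1+\epsilon)D\rfloor$. For every $\alpha$,

$$|\omega_i|=\Big|\sum_j\omega_jP_i(\zeta_j)\Big|\le\|P_i\|_1\max_{|a|\le d}|S_a|\le\|P_i\|_1\sqrt{d!/c_0}\,\|H_\alpha\|_\nu.$$

Hence $\|\alpha\|^2\le e^{(1+\epsilon+o(1))D\log D}\|H_\alpha\|_\nu^2$ w.h.p. This proves (a).

**Lower bound in (b).** The choice $\alpha=0$ shows that $\mathcal E_I\le1$. A minimizer thus has $\|\alpha\|^2\le p$ and $\|H_\alpha\|_\nu\le2$. By (a),

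$$\|\omega\|^2\le\|\alpha\|^2\le e^{(1+o_P(1))L}.$$

Choose an even $d\sim(1+\epsilon)d_*$ and $a=(d,0,\dots,0)$. By (7) and (10), $S_a^2/a!\le e^{-\epsilon L/2}$ w.h.p. Since $d=o(L)$, this is negligible compared with the lower bound on $M_a^2/a!$ in (9). This single term of (8) gives $\mathcal E_I\ge cq^d/(d+1)$.

**Upper bound in (b).** Put $d=\lfloor(1-2\epsilon)d_*\rfloor$ and $d'=\lfloor(1-\epsilon)d_*\rfloor$. We claim that w.h.p. some $\omega$ satisfies

$$S_a=M_a\ \ (|a|\le d),\qquad S_a=0\ \ (d<|a|\le d'),\qquad\|\omega\|^2\le e^{(1+o(1))\Phi(d)}. \tag{11}$$

Suppose first that $d_*\ge n^{1/(4r)}$. Since $\binom{d'+r}r\le\{(1-\epsilon)^r+o(1)\}s$, Lemma 3 applies to the $\zeta_i$ at degree $d'$. With (9), it gives $\|\omega\|^2\le e^{Cd'}d^d$. In this case $d\log d\sim\Phi(d)$, so (11) holds.

Suppose instead that $d_*<n^{1/(4r)}$. Choose $R^2=c\log n$, with $c$ so small that the density of $\zeta_i/R$ is at least $n^{-1/2}$ on $[-1,1]^r$. The law of $\zeta_i/R$ is then a mixture giving weight $n^{-1/2}$ to the uniform law on the cube. Introduce the mixture indicators and condition on them. W.h.p. at least $\sqrt n/2$ of the rescaled points are i.i.d. uniform, whereas $\binom{d'+r}r=O(n^{1/4})$. Apply Lemma 3 to these points, dividing each prescribed moment by $R^{|a|}$, and give the other points zero weight. Since $d\ge R^2$ for large $n$,

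$$\|\omega\|^2\le e^{Cd'}\max_{j\le d}\frac{j!}{R^{2j}}\le e^{Cd'}(d/R^2)^d=e^{\Phi(d)+O(d)}.$$

This proves (11) in both cases.

Insert these weights in (8). By (7), (9), (10) and $L\le\log p$,

$$\mathcal E_I\le C\sum_{|a|>d}q^{|a|}+C\|\omega\|^2e^{-(1-o(1))\Phi(d')}+\frac{N^C\|\omega\|^2}p\le q^{(1-o(1))d}+e^{-(\epsilon-o(1))L}.$$

The last term is negligible because $d_*=o(L)$. As $\epsilon$ is arbitrary, (b) follows. ∎

### A.4 Proof of Theorem 1

*Proof.* Let $I$ be the whole sample, and put $\mu=\min_{\|\alpha\|=1}\operatorname{Var}_\nu H_\alpha$. Write $t=\int H_\alpha\,d\nu$. Proposition 1(b) with $p=\infty$ gives, w.h.p. for all $\alpha$,

$$\operatorname{Var}_\nu H_\alpha=\|t-H_\alpha\|_\nu^2\ge t^2q^{2D}.$$

Thus $\operatorname{Var}_\nu H_\alpha\le\|H_\alpha\|_\nu^2\le(1+q^{-2D})\operatorname{Var}_\nu H_\alpha$. Proposition 1(a) now gives $\log(1/\mu)=(1+o_P(1))D\log D$.

By (3) and (4), $v_k$ is within a factor $N^C$ of $\operatorname{Var}_\nu F_k+\|\alpha\|^2/p$. The coefficients of $F_k$ are $B_{ky_i}\alpha_i$, with the $B_{kl}$ fixed and positive. The eigenvalues of $G$ lie in $[c,N]$. Hence $\lambda^\star_{k,p}$ is within a factor $N^C$ of $\mu+1/p$. The first claim follows from $\log N=o(L)$ and $D\log D\sim r^{-1}(r!N)^{1/r}\log N$.

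Appendix C.4 of Anonymous (2026) identifies the law of $\Lambda_k$ as that of $\min_{\alpha\ne0}\operatorname{Var}_\nu F_k/(\alpha^\top G^0\alpha)$. This is within a factor $N^C$ of $\mu$, which proves the second claim. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\mathcal V(g)<\infty$. Since $\|m_k-m_l\|^2\le2\sum_j\|m_j\|^2$,

$$\sum_k\operatorname{tr}C_k\le4K\,\mathcal V(g)\sum_k\|m_k\|^2.$$

Both sides are sums over the coordinates of $g$. After rescaling, some coordinate $f_\alpha$ therefore satisfies $\sum_km_k^2=1$ and $\sum_kv_k\le4K\mathcal V(g)$. By (3),

$$\|F_k-m_k\|_\nu^2+\|\alpha\|^2/p\le N^C\mathcal V(g)\qquad\text{for all }k. \tag{12}$$

*Case (M).* Let $I_l$ index class $l$, and put $\gamma=B^{-1}(m_1,\dots,m_K)^\top$. Some $l$ has $|\gamma_l|\ge c$. Since

$$H_l-\gamma_l=\sum_k(B^{-1})_{lk}(F_k-m_k), \tag{13}$$

using $H_l/\gamma_l$ in the definition of $\mathcal E_{I_l}$ gives $\min_l\mathcal E_{I_l}\le N^C\mathcal V(g)$.

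Conversely, let $H_l^*$ attain $\mathcal E_{I_l}$. Take $H_l=\gamma_lH_l^*$, now with $\gamma=B^{-1}(1,2,\dots,K)^\top$. By (4),

$$v_k+(m_k-k)^2\le N^C\max_l\mathcal E_{I_l}.$$

The right side tends to zero in probability by Proposition 1 and (7). The centers are therefore w.h.p. at least $1/2$ apart, and $\mathcal V(f_\alpha)\le N^C\max_l\mathcal E_{I_l}$.

*Case (V).* Here $B_{kl}=s_ks_l$, where the numbers $s_k=e^{-\sigma_k^2/(2\tau)}$ are distinct. Thus $F_k=s_kH$ with $H=\sum_is_{y_i}\alpha_i\varphi_i$. Let $I$ be the whole sample. Some $k$ has $|m_k|\ge K^{-1/2}$, so (12) gives $\mathcal E_I\le N^C\mathcal V(g)$. Conversely, let $H$ attain $\mathcal E_I$. Then (4) with $t=s_k$ gives separated centers and $\mathcal V(f_\alpha)\le N^C\mathcal E_I$.

In both cases the theorem follows from Proposition 1(b) and $\log N=o(d_*)$. ∎

*Proof of Corollary 1.* The minimum in Theorem 2 is $o(\log p)$. Under the additional conditions it is asymptotic to $\log p/\log\log p$. This proves the first two claims.

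After projection, the first calculation in Lemma 1 shows that the kernel between distinct observations of classes $k,l$ equals $B_{kl}$, up to an error with second moment $O(1/p)$. In case (M), use one observation per class with coefficients $B^{-1}(1,\dots,K)^\top$. In case (V), use a single kernel function. The centers converge to distinct limits and the variances are $O_P(1/p)$. ∎

### A.6 Proof of Theorem 3

*Proof of (a).* We use the spectral decomposition of $e^{-(u-z)^2/(2\tau)}$ in $L^2(N(0,\theta))$ (Rasmussen & Williams, 2006, Section 4.3.1). Put

$$a_0=\frac1{4\theta},\qquad a_1=\sqrt{a_0^2+a_0/\tau},\qquad\varrho=\frac{a_1-a_0}{a_1+a_0}.$$

The $j$th eigenfunction is $e^{-(a_1-a_0)u^2}\mathrm{He}_j(2\sqrt{a_1}\,u)$, and its eigenvalue is proportional to $\varrho^j$. Its squared norm is proportional to $j!$. By the Hermite generating function, the mean of the $2j$th eigenfunction is proportional to $(2j-1)!!\,\varrho^j$.

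Take the $2j$th eigenfunction in the first coordinate and the zeroth in the others, and normalize their product. This gives unit vectors $e_j\in L^2(\nu)$ with

$$\langle\varphi_i,e_j\rangle_\nu=\lambda_je_j(\xi_i),\qquad\lambda_j=\lambda_0\varrho^{2j},\qquad\langle1,e_j\rangle_\nu^2\ge\frac{c\lambda_j}{j+1}.$$

By Markov's inequality and a union bound, w.h.p. $\sum_ie_j(\xi_i)^2\le N(j+1)^2\log n$ for all $j$.

Write $\delta=\delta(g)$. It is at most $2\sqrt K$, since unit-norm functions are bounded by one. Some coordinate $f_\alpha$ has $\sum_km_k^2\ge c\delta^2$, and $\|\alpha\|\le C$ by Lemma 1. With $\gamma$ as in (13), some $l$ has $|\gamma_l|\ge c\delta$.

Choose the least $j$ with $\lambda_j\le\delta^2/(n\log^5n)$. Then $j=O(\log n)$ and $\lambda_j\ge c\delta^2/(n\log^5n)$. Cauchy–Schwarz gives

$$\langle H_l,e_j\rangle_\nu^2\le C\lambda_j^2\,n\log^3n\le\frac{C\lambda_j\delta^2}{\log^2n},\qquad\text{whereas}\qquad\langle\gamma_l,e_j\rangle_\nu^2\ge\frac{c\lambda_j\delta^2}{\log n}.$$

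Hence $\|H_l-\gamma_l\|_\nu^2\ge c\delta^4/(n\log^6n)$. By (2) and (13), the left side is at most $C\max_kv_k+CN^2/p$. The last term is negligible because $\delta\ge n^{-A}$. Part (a) follows from $\mathcal V(g)\ge\max_kv_k/(2\delta^2)$. ∎

*Proof of (b).* Let $\|\cdot\|_0$ be the RKHS norm of $e^{-\|u-z\|^2/(2\tau)}$ on $\mathbb R^r$, which dominates the supremum norm. Let $\Omega\subset\mathbb R^r$ be the centered ball of radius $\log n$.

**Norm of the interpolant.** For a unit vector $v\in\mathbb R^{K-1}$, put $t=Tv$, $\alpha=Qv$ and $h_0=h^\top v$. By (1), $f_\alpha(X_i)+h_0=t_{y_i}$. The entries of $t$ have range at least $K^{-1/2}$, so $\alpha^\top G\alpha\ge c$. Since $B\succ0$ and $G\succeq G^0/2$ w.h.p.,

$$\sum_l\|H_l\|_0^2+\|\alpha\|^2\le C\alpha^\top G\alpha.$$

We have $\int_\Omega\varphi_i(u)\,du=(2\pi\tau)^{r/2}+O(1/N)$ uniformly in $i$. Integrating $H_l$ over $\Omega$ therefore gives

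$$\Big|\sum_{y_i=l}\alpha_i\Big|\le C(\log n)^r(\alpha^\top G\alpha)^{1/2}.$$

On the other hand, (1) gives $\alpha^\top G\alpha=\sum_lt_l\sum_{y_i=l}\alpha_i$. It follows that

$$cI\preceq Q^\top GQ\preceq C(\log n)^{2r}I. \tag{14}$$

In particular, $\|\alpha\|$, $\|F_k\|_0$ and $|h_0|$ are $O(\log^rn)$. For $y_i=k$, we have $(G^0\alpha)_i=F_k(\xi_i)+(1-B_{kk})\alpha_i$. Replacing $G$ by $G^0$ in the interpolation equations gives

$$\sum_{y_i=k}\{F_k(\xi_i)+h_0-t_k\}^2\le C\|\alpha\|^2\le C(\log n)^{2r}. \tag{15}$$

**Passing to test data.** W.h.p., every function $\Psi=F+t'$ with $\|F\|_0\le1$ and a constant $|t'|\le1$ satisfies

$$\|\Psi\|_\nu^2\le\frac2n\sum_{y_i=k}\Psi(\xi_i)^2+\frac{\log^Cn}n. \tag{16}$$

To see this, recall that the functions $e^{-\|u\|^2/(2\tau)}u^a/\sqrt{\tau^{|a|}a!}$ form an orthonormal basis of the RKHS (Karvonen et al., 2021, Section 1.2). On $\Omega$, the terms of degree above $\log^3n$ contribute at most $n^{-2}$. The class of such $\Psi$ thus has a $1/n$-net, in the supremum norm on $\Omega$, of cardinality at most $\exp(\log^{C_1}n)$.

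For a net element, put $\pi=\int_\Omega\Psi^2d\nu$. Since $\Psi^2\le4$, Chernoff's inequality shows that the class-$k$ average of $\Psi^2\mathbf 1_\Omega$ is below $\pi/2$ with probability at most $e^{-n\pi/32}$. Take a union bound over the elements with $\pi\ge n^{-1}\log^{C_1+1}n$. Together with $\nu(\Omega^c)\le1/n$, this proves (16).

Apply (16) to $F_k+h_0-t_k$ divided by $C\log^rn$. By (15) and (4),

$$v_k+(m_k+h_0-t_k)^2\le n^{-1}\log^Cn.$$

The map $Q^\top\kappa$ therefore has center distances $\sqrt2+o(1)$ and covariance traces at most $n^{-1}\log^Cn$. By (14), the normalization in (1) changes these quantities by at most powers of $\log n$. This gives the separation claim and the upper bound. The lower bound follows from part (a). ∎
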